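\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\dsf}{\mathsf{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\nW}[1]{\|#1\|_{\W}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\title{The number of optimal orders in a fractional diffusion model:\\ sharp bounds and consequences for approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares identification of the order $s\in(a,b)$ of the spectral fractional Laplacian, for a class of analytic barrier penalties that includes both examples of Antil, Ot\'arola and Salgado. These authors proved local uniqueness for small data. We determine the largest number of global minimizers over all data of size at most $P$, as $P\to\infty$. It is asymptotic to $c\ln P$ if $a>0$ and to $c\sqrt{P\ln P}$ if $a=0$, with explicit constants that do not depend on the domain. Its reciprocal is, asymptotically, the worst case order of convergence of their semi-discrete scheme, which is of second order for small data. We also show that exact observations can produce arbitrarily many global minimizers when the true order lies below the minimizer of the penalty.
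\end{abstract}

\noindent\textbf{Key words.} identification problems, fractional diffusion, nonuniqueness, lower bounds, Dirichlet series, Blaschke products.

\noindent\textbf{AMS subject classifications.} 26A33, 30B50, 49J20, 49K40, 65M15.

\section{Introduction}
\label{sec:intro}

The order of a fractional diffusion model is usually fitted to observations. Although only one real number is sought, the fit is a nonconvex optimization problem. It is thus important to know how many solutions it can have and how degenerate they can be.

Optimization with respect to the order was introduced by Sprekels and Valdinoci \cite{SV} for an evolution equation; see \cite{GV} for a stochastic version. Antil, Ot\'arola and Salgado \cite{AOS} treated the stationary problem. For small data they proved that an optimal order is nondegenerate and locally unique, and deduced second order convergence of a centered difference scheme. They observed that there may be several critical points \cite[Remark 4.6]{AOS}, and they also ran their method on large data. Our purpose is to find how far these results extend when the data are not small.

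Let $\Omega\subset\mathbb R^n$, $n\ge1$, be nonempty, open and bounded, let $0\le a<b\le1$, and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Given a source $\fsf\in L^2(\Omega)$ and observations $\usf_d\in L^2(\Omega)$, the problem is to minimize
\begin{equation}\label{eq:F}
F(s)=\tfrac12\|\usf(s)-\usf_d\|^2+\varphi(s),\qquad (-\Delta)^s\usf(s)=\fsf,\qquad s\in(a,b),
\end{equation}
where $(-\Delta)^s$ is the spectral power of the Dirichlet Laplacian. We call a global minimizer an \emph{optimal order}. The penalties proposed in \cite{AOS} are
\begin{equation}\label{eq:examples}
\varphi(s)=\frac1{(s-a)(b-s)},\qquad \varphi(s)=\frac{e^{1/(b-s)}}{s-a}.
\end{equation}
We work with a class that contains both (Assumption~\ref{ass:phi}). Its members have a simple pole at $a$, whose residue we denote by $\rho$. The \emph{size} of the data is
\[
\mathcal P(\fsf,\usf_d)=\|\fsf\|\,(\|\fsf\|+\|\usf_d\|),
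\]
which is the quantity whose smallness is used in \cite[Lemma 3.5]{AOS}. Define
\begin{equation}\label{eq:Phi}
\Phi(P)=\begin{cases}\dfrac{\ln P}{2\ln\kappa},\quad \kappa=\dfrac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},& a>0,\\[3mm]
\dfrac14\sqrt{\dfrac b\rho\,P\ln P},&a=0.\end{cases}
\end{equation}
For penalties in this class we prove the following.
\begin{itemize}
\item As $P\to\infty$, the largest number of optimal orders for data of size at most $P$ is $(1+o(1))\Phi(P)$. The same holds for local minimizers (Corollary~\ref{cor:main}).
\item The best order of convergence of the semi-discrete scheme of \cite{AOS} that is valid for all data of size at most $P$ is $(1+o(1))/\Phi(P)$. The worst case occurs with a unique optimal order (Theorem~\ref{thm:rate}).
\item If the observations are exact and the true order lies below the minimizer of $\varphi$, suitable sources produce arbitrarily many optimal orders. For all other true orders the critical point is unique, provided the first eigenvalue is at least one (Theorem~\ref{thm:exact}).
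\end{itemize}
For instance, the penalty $1/(s(1-s))$ used in the experiments of \cite{AOS} allows about $\frac14\sqrt{P\ln P}$ optimal orders, while any fixed $a>0$ reduces the growth to a logarithm. The restriction $a>0$ is made in \cite{AOS} for the numerical analysis. We see that it also changes the continuous problem. These are worst case statements, and we do not study the finite element discretization.

We comment on related work. Pighin \cite{Pighin} constructed semilinear control problems with two global minimizers. Christof and Hafemeyer \cite{CH} showed that tracking problems with norm penalties and a non-affine, weakly continuous control to state map have more than one solution for suitable targets. Neither work counts the solutions, and we know of no earlier bound on their number for \eqref{eq:F}. A similar contrast between square root and logarithmic growth is known for the real zeros of polynomials with bounded coefficients \cite{BEK,Erdelyi}. Counting zeros with Blaschke products and interpolating with reflected poles \cite{Walsh} are classical techniques. The additional work here is to obtain matching constants and to realize the extremal functions exactly. Their exponents must lie in the spectrum of a given domain, and their coefficients depend nonlinearly on the data.

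Section~\ref{sec:notation} collects notation and elementary facts. In section~\ref{sec:count} we prove the upper bounds and construct data that attain them. Section~\ref{sec:scheme} concerns the numerical scheme, and section~\ref{sec:exact} contains the examples with exact observations.

\section{Notation and preliminaries}
\label{sec:notation}

Unless stated otherwise, the constants $C$, the constants hidden in $\lesssim$, and the terms $o(1)$ depend only on $\Omega$, $a$, $b$ and $\varphi$. The following assumption holds throughout.

\begin{assumption}[penalty]\label{ass:phi}
There are $\rho,c_0>0$ such that
\[
\varphi(s)=\frac\rho{s-a}+\psi(s),\qquad \psi(z)=\sum_{k\ge0}\psi_kz^k,\qquad \psi_k\ge c_0b^{-k},
\]
and the series converges for $|z|<b$.
\end{assumption}

Such a $\varphi$ is positive, strongly convex, and blows up at $a$ and $b$. Both functions in \eqref{eq:examples} have the form $E(s)/(s-a)$ with $E(s)=\sum_jE_js^j$ and $E_j\ge b^{-j-1}$. They satisfy the assumption with $\rho=E(a)$ and $\psi_k=\sum_{j>k}E_ja^{j-k-1}\ge b^{-k-2}$.

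\subsection{The fractional Laplacian and the reduced cost}

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues and set $\ell_k=\ln\lambda_k$. Let $\fsf_k$ and $\dsf_k$ be the coefficients of $\fsf$ and $\usf_d$ in an orthonormal basis of eigenfunctions. The coefficients of $\usf(s)$ are $e^{-s\ell_k}\fsf_k$.

For a finite real measure $\mu$, we write $\|\mu\|$ for its total variation and $\hat\mu(z)=\int e^{-zt}\diff\mu(t)$. With $\delta_t$ denoting the Dirac mass, we have
\begin{equation}\label{eq:nu}
F=\tfrac12\|\usf_d\|^2+\varphi+\hat\nu,\qquad \nu=\frac12\sum_k\fsf_k^2\delta_{2\ell_k}-\sum_k\fsf_k\dsf_k\delta_{\ell_k}.
\end{equation}
The measure $\nu$ is supported in $[-\tau,\infty)$, where $\tau=\max\{0,-2\ell_1\}$. Hence $\hat\nu$ is holomorphic for $\re z>0$ and continuous for $\re z\ge0$. If the data have size at most $P$, then $\|\nu\|\le P$ and
\begin{equation}\label{eq:nubounds}
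|\hat\nu(z)|\le Pe^{\tau\re z}\quad(\re z\ge0),\qquad |\hat\nu'(z)|\lesssim\frac P{\re z}\quad(0<\re z\le1).
\end{equation}
In particular, $F'$ is analytic on $(a,b)$ and tends to $-\infty$ at $a$ and to $+\infty$ at $b$. It therefore has finitely many zeros.

We need only one property of the spectrum.

\begin{lemma}[spectral gaps]\label{lem:gaps}
For $t\ge0$ let $\ell(t)=\min\{\ell_k:\ell_k\ge t\}$. Then $\ell(t)-t\le C_\Omega e^{-t/2}$.
\end{lemma}
\begin{proof}
Fix $\zeta\in C_0^\infty(\Omega)$ with $\|\zeta\|=1$. For $\omega\ge1$ we have $\|(\Delta+\omega^2)(\zeta e^{i\omega x_1})\|\le C\omega$. By the spectral theorem, some eigenvalue satisfies $|\lambda_k-\omega^2|\le C\omega$, and so $|\sqrt{\lambda_k}-\omega|\le C$. The choice $\omega=e^{t/2}+C$ gives $t\le\ell_k\le t+4Ce^{-t/2}$.
\end{proof}

\subsection{Blaschke products and Laplace transforms}

By \emph{nodes} we mean positive numbers $x_1,\dots,x_m$, possibly repeated, with $m\ge2$ even. We denote the smallest by $x_-$ and the largest by $x_+$, and set
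\[
B(z)=\prod_{j=1}^m\frac{z-x_j}{z+x_j},\qquad \Sigma=\sum_{j=1}^mx_j,\qquad T=\sum_{j=1}^m\frac2{x_j}.
\]
Then $B(0)=B(\infty)=1$ and $B'/B=\sum_j2x_j/(z^2-x_j^2)$. For real $y\neq0$ it follows that
\begin{equation}\label{eq:Baxis}
|B(iy)|=1,\qquad |B'(iy)|\le2\Sigma/y^2,\qquad |B(iy)-1|\le2\Sigma/|y|.
\end{equation}
For $|z|>x_+$, multiplying the expansions of the factors gives
\begin{equation}\label{eq:q}
1/B(z)=\sum_{k\ge0}q_kz^{-k},\qquad q_k\ge0,\quad q_0=1,\quad q_1=2\Sigma,\quad q_2=2\Sigma^2.
\end{equation}
Moreover, for $|z|=R>x_+$,
\begin{equation}\label{eq:Bcircle}
\frac1{|B(z)|}\le\frac1{B(R)},\qquad \frac{2\Sigma}R\le\ln\frac1{B(R)}\le\frac{2\Sigma}{R-x_+}.
\end{equation}

Let $\W$ be the Banach algebra of transforms $\hat\mu$ of finite real measures on $[0,\infty)$, with $\nW{\hat\mu}=\|\mu\|$. This norm is invariant under the dilations $z\mapsto cz$, $c>0$. The algebra contains every real rational function that is bounded for $\re z\ge0$, and $\nW{1/(z+1)}=1$, $\nW{z/(z+1)}=2$. We estimate norms with the Carlson--Beurling inequality for the inverse Fourier transform,
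\begin{equation}\label{eq:CB}
\|\mathcal F^{-1}g\|_{L^1(\mathbb R)}\lesssim\|g\|_{L^2(\mathbb R)}^{1/2}\|g'\|_{L^2(\mathbb R)}^{1/2},\qquad g\in H^1(\mathbb R).
\end{equation}
It follows from the Cauchy--Schwarz inequality and Plancherel's theorem.

\section{The number of optimal orders}
\label{sec:count}

The proofs rest on two constraints on the critical points. The barrier at $b$ bounds their sum $\Sigma$. The barrier at $a$ bounds $1/B(a)$ if $a>0$, and $T$ if $a=0$. We first derive these constraints and then show that they can be saturated simultaneously.

\subsection{Upper bounds}

We say that nodes are \emph{critical} if they are zeros of $F'$ in $(a,b)$, each repeated at most as often as its multiplicity.

\begin{lemma}[first constraint]\label{lem:first}
For critical nodes of data of size at most $P$, with $P\ge2$, we have $\Sigma\lesssim\ln P$ and
\[
\ln\frac1{B(b)}\le\ln P+C\sqrt{\ln P}.
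\]
If $a>0$, the same bound holds for $\ln(1/B(a))$.
\end{lemma}
\begin{proof}
Let $\Lambda h$ be the sum of the residues of $h/B$ at the nodes. Since the nodes are critical, $\Lambda(z^2F')=0$. We examine the three parts of $F'=-\rho(z-a)^{-2}+\psi'+\hat\nu'$.

By \eqref{eq:q} we have $\Lambda z^k=q_{k+1}$. Hence
\[
\Lambda(z^2\psi')=\sum_{k\ge1}k\psi_kq_{k+2}\ge c_0b^2\Big(\frac1{B(b)}-1-\frac{2\Sigma}b-\frac{2\Sigma^2}{b^2}\Big).
\]
Next, the residue theorem on a large circle gives
\[
\Lambda\Big(\frac{-z^2}{(z-a)^2}\Big)=\Big(\frac{z^2}B\Big)'(a)-2a-2\Sigma\ge\frac{2a}{B(a)}-2a-2\Sigma,
\]
because $B(a)>0$ and $B'(a)<0$.

For the last part, we integrate by parts on a contour around the nodes and then deform the contour. This gives
\[
\Lambda(z^2\hat\nu')=-\frac1{2\pi i}\oint_\Gamma\hat\nu\,\Big(\frac{z^2}B\Big)'\diff z,
\]
where $\Gamma$ bounds the half disc $\{\re z>0,\ |z|<R\}$ with $R=2+\sqrt\Sigma$. On $\Gamma$ we have $|1/B|\le e^{2\sqrt\Sigma}$ and $|z^2B'/B|\le3\Sigma$. By \eqref{eq:nubounds}, $|\Lambda(z^2\hat\nu')|\lesssim Pe^{C\sqrt\Sigma}$.

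Adding the three parts, we obtain
\[
\frac a{B(a)}+\frac1{B(b)}\lesssim Pe^{C\sqrt\Sigma}.
\]
Since $\ln(1/B(b))\ge2\Sigma/b$, this forces $\Sigma\lesssim\ln P$. The remaining claims follow.
\end{proof}

When $a=0$, many small nodes make $B$ act as the delay $e^{-Tz}$. The measure $\nu$ must then cancel, over a length $T$, the density $\rho\diff t$ whose transform is $\rho/z$. The next lemma makes this precise.

\begin{lemma}[second constraint]\label{lem:second}
Let $a=0$. Consider a sequence of data of size at most $P$, with $P\to\infty$, and corresponding critical nodes in $(0,b/4]$. If $Tx_-\to\infty$, then $\limsup\rho T/P\le1$.
\end{lemma}
\begin{proof}
Suppose that, along a subsequence, $P/T\to\gamma<\rho$. Then $T\to\infty$. Let $\nu_T$ be the image of $\nu/T$ under $t\mapsto t/T$, and set
\[
G(w)=T^{-2}F'(w/T)=-\frac\rho{w^2}+T^{-2}\psi'(w/T)-\int te^{-wt}\diff\nu_T(t).
\]
A further subsequence of $\nu_T$ converges weakly-$*$ to a measure $\nu_\infty$ on $[0,\infty)$ with $\|\nu_\infty\|\le\gamma$. Thus, for $\re w>0$,
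\[
G(w)\to G_\infty(w)=-\int_{[0,\infty)}te^{-wt}\,(\rho\diff t+\diff\nu_\infty(t)).
\]
For $|z|\le x_-/2$ we have $\ln B(z)=-Tz\,(1+O(|z|^2/x_-^2))$. Since $Tx_-\to\infty$, it follows that $B(w/T)\to e^{-w}$ for every $w$.

Let $D=\{\re w>1,\ |w|<bT/2\}$. By \eqref{eq:nubounds}, $|G|\lesssim1$ on $\overline D$. On vertical lines in the right half plane, each factor of $B$ has its smallest modulus on the real axis. So, on the straight part of $\partial D$,
\[
|B(w/T)|\ge B(1/T)\to e^{-1}.
\]
On the circular part, \eqref{eq:Bcircle} and Lemma~\ref{lem:first} give
\[
|B(w/T)|^{-1}\le e^{8\Sigma/b}\le P^C\lesssim|w|^p
\]
for a fixed integer $p\ge0$.

Since the nodes are critical, $G(w)/(w^pB(w/T))$ is holomorphic on $\overline D$. We apply the maximum principle and pass to the limit to find
\[
|G_\infty(w)|\lesssim|w|^pe^{-\re w},\qquad\re w>1.
\]
Now apply the Laplace inversion formula to $w^{-p-2}G_\infty(w)$ and move the line of integration to the right. This shows that the $(p+2)$-fold primitive of $t(\rho\diff t+\diff\nu_\infty)$ vanishes for $t<1$. Hence $\diff\nu_\infty=-\rho\diff t$ on $(0,1)$, which contradicts $\|\nu_\infty\|<\rho$.
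\end{proof}

\begin{theorem}[upper bound]\label{thm:upper}
For all data of size at most $P$, the function $F'$ has at most $(2+o(1))\Phi(P)$ zeros in $(a,b)$, counted with multiplicity. Consequently, $F$ has at most $(1+o(1))\Phi(P)$ local minimizers. The terms $o(1)$, as $P\to\infty$, are uniform in the data.
\end{theorem}
\begin{proof}
Let $Z$ be the number of zeros. Consecutive local minimizers are separated by a local maximizer, so it suffices to bound $Z$.

Let $a>0$, and take as nodes all the zeros, omitting one if $Z$ is odd. For $x\in(a,b)$,
\[
\frac{x+a}{x-a}\cdot\frac{b+x}{b-x}=\frac{a+b+(x+ab/x)}{a+b-(x+ab/x)}\ge\kappa^2,
\]
since $x+ab/x\ge2\sqrt{ab}$. Thus $\kappa^{2m}\le1/(B(a)B(b))$, and Lemma~\ref{lem:first} gives $Z\le\ln P/\ln\kappa+C\sqrt{\ln P}$.

Let $a=0$, and consider any sequence of data with $P\to\infty$. By Lemma~\ref{lem:first}, only $O(\ln P)$ zeros exceed $b/4$. We discard them. The other zeros satisfy $\rho s^{-2}=\psi'(s)+\hat\nu'(s)\lesssim P/s$, so they lie in $O(\ln P)$ dyadic intervals. We discard the zeros in every such interval that contains fewer than $P^{1/4}$ of them, and one more zero if parity requires it.

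There remain $m\ge Z-O(P^{1/4}\ln P)$ nodes, and we may assume that $m>0$. At least $P^{1/4}-1$ of them lie in $[x_-,2x_-]$, so $Tx_-\ge P^{1/4}-1$. Lemma~\ref{lem:second} gives $T\le(1+o(1))P/\rho$. Lemma~\ref{lem:first} and \eqref{eq:Bcircle} give $2\Sigma\le(1+o(1))\,b\ln P$. By the Cauchy--Schwarz inequality,
\[
m^2\le\frac{\Sigma T}2\le(1+o(1))\frac{b}{4\rho}P\ln P=(4+o(1))\Phi(P)^2.\qedhere
\]
\end{proof}

\subsection{Interpolation of the penalty}

We now build a function in $\W$ that touches the penalty from below at prescribed points. We begin with the part that is regular at $a$.

\begin{lemma}[power series]\label{lem:interp}
Let $x_+<R_1<R_2<R_3$, and let $\chi$ be holomorphic for $|z|<R_3$, with nonnegative Taylor coefficients. There are a rational function $r$, and a function $K_+$ holomorphic for $|z|<R_3$ with nonnegative Taylor coefficients, such that
\[
\chi-r=BK_+,\qquad \nW{zr}\le C(R_1,R_2)\,(1+\Sigma)\frac{\chi(R_2)}{B(R_1)}.
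\]
\end{lemma}
\begin{proof}
Expand $\chi/B=\sum_{j\in\mathbb Z}g_jz^j$ in the annulus $x_+<|z|<R_3$. By \eqref{eq:q}, all $g_j$ are nonnegative. Let $K_+$ and $K_-$ be the sums over $j\ge0$ and $j<0$, respectively. The function $K_-$ is the sum of the principal parts of $\chi/B$ at the nodes. Therefore
\[
r:=BK_-=\chi-BK_+
\]
is rational, has poles only at the points $-x_j$, and satisfies $zr\to g_{-1}$ at infinity.

Set $M=\chi(R_2)/B(R_1)$ and $R=(R_1+R_2)/2$, and let constants depend on $R_1$ and $R_2$. By positivity, $g_j\le MR_2^{-j}$ for $j\ge0$ and $g_{-j}\le MR_1^j$ for $j\ge1$. Hence $\chi$, $K_+$ and their derivatives are $O(M)$ for $|z|\le R$, while
\[
|zK_--g_{-1}|\lesssim M/|z|,\qquad|(zK_-)'|\lesssim M/|z|^2\qquad\text{for }|z|\ge R.
\]
Let $h=zr-g_{-1}z/(z+1)$, which is the transform of an integrable function. For $|z|\le R$ we use $r=\chi-BK_+$. For $|z|\ge R$ we use
\[
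h=B\,(zK_--g_{-1})+g_{-1}(B-1)+\frac{g_{-1}}{z+1}.
\]
In both cases \eqref{eq:Baxis} yields, with $A=(1+\Sigma)M$,
\[
|h(iy)|\lesssim A\min\{|y|,|y|^{-1}\},\qquad|h'(iy)|\lesssim A|y|^{-1}.
\]
Split $h(iy)$ by a smooth dyadic partition of unity into pieces $h_j$ supported where $|y|\approx2^j$, $j\in\mathbb Z$. Then $\|h_j\|_{L^2}\lesssim A2^{j/2-|j|}$ and $\|h_j'\|_{L^2}\lesssim A2^{-j/2}$. By \eqref{eq:CB},
\[
\nW h\lesssim A\sum_j2^{-|j|/2}\lesssim A.
\]
Since $\nW{g_{-1}z/(z+1)}\lesssim M$, the lemma follows.
\end{proof}

For $\chi=1$ we have $r=1-B$. After a dilation that makes $\Sigma=1/2$, we may take $R_1=1$ and $R_2=2$, and then $1/B(1)\le e^2$. Undoing the dilation, we obtain for all nodes
\begin{equation}\label{eq:H}
\nW{z(1-B)}\lesssim\Sigma,\qquad \nW H\lesssim1+\Sigma,\qquad\text{where }H(z):=\frac{zB(z)}{z+1}.
\end{equation}
The first bound is a dual form of Newman's inequality \cite{Newman}.

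\begin{lemma}[the pole at $a$]\label{lem:pole}
For nodes in $(a,b)$ there is $h_a\in\W$ such that $(s-a)^{-1}-h_a(s)$ is $B(s)$ times a positive analytic function on $(a,b)$, and
\[
\nW{h_a}\lesssim\frac{1+\Sigma}{B(a)}\quad\text{if }a>0,\qquad
\nW{h_0}\le(1+Cm^{-1/4})\,T\quad\text{if }a=0\text{ and }x_+\le2x_-.
\]
\end{lemma}
\begin{proof}
If $a>0$, let $h_a=(1-H(z)/H(a))/(z-a)$. The factorization is immediate. The identity
\[
\frac{e^{-zt}-e^{-at}}{a-z}=\int_0^te^{-z\xi}e^{-a(t-\xi)}\diff\xi
\]
shows that $\nW{h_a}\le\nW H/(aH(a))$, and \eqref{eq:H} gives the bound.

If $a=0$, let $h_0=(1-B)/z$. Again the factorization is immediate. For the bound we may assume, by dilation, that the nodes lie in $[1,2]$, so that $m\le T\le2m$. Write
\[
h_0=\frac{1-e^{-Tz}}z+g,\qquad g=\frac{e^{-Tz}-B}z.
\]
The first term has norm $T$. At $z=iy$,
\[
\Big|\frac{B'}B+T\Big|=\sum_j\frac{2y^2}{x_j(x_j^2+y^2)}\le2m\min\{1,y^2\}.
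\]
Integrating from $0$ gives $|B-e^{-Tz}|\le\min\{2,m|y|^3\}$. With $\omega(y)=\min\{1,my^2\}$, we deduce that $|B-e^{-Tz}|\lesssim\omega$ and $|(B-e^{-Tz})'|\lesssim m\omega$. Thus, on the imaginary axis,
\[
\|g\|_{L^2}^2\lesssim\int\frac{\omega^2}{y^2}\diff y\lesssim m^{1/2},\qquad
\|g'\|_{L^2}^2\lesssim\int\Big(\frac{m^2\omega^2}{y^2}+\frac{\omega^2}{y^4}\Big)\diff y\lesssim m^{5/2}.
\]
Inequality \eqref{eq:CB} gives $\nW g\lesssim m^{3/4}\le m^{-1/4}T$.
\end{proof}

\subsection{From measures to data}

A function in $\W$ is in general not of the form $\hat\nu$ in \eqref{eq:nu}. We must move its measure onto the spectrum and compensate for the term that is quadratic in $\fsf$. A single fixed point argument does both, and leaves an error that is a nonnegative multiple of $B$. We also prescribe the ratio $\theta\in(0,1]$ of the norms of the data, and set
\[
\Theta=\frac{1-\theta/2}{1+\theta}\in[1/4,1).
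\]

\begin{lemma}[realization]\label{lem:real}
There is $\epsilon_0>0$ with the following property. Let nodes be given, let $h\in\W$, $\theta\in(0,1]$ and $L>0$, and suppose that $\epsilon:=(1+\Sigma)e^{-L/2}\le\epsilon_0$. Then there are data, involving only modes with $\ell_k\ge L$, such that
\[
\|\fsf\|=\theta\|\usf_d\|,\qquad\mathcal P(\fsf,\usf_d)\le\frac{1+C\epsilon}\Theta\nW h,\qquad \hat\nu(s)=-e^{-Ls}h(s)+B(s)K_0(s),
\]
where $K_0$ is analytic and nonnegative on $(0,1)$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the Banach space of finite real measures on $[L,\infty)$, and let $\eta=C_\Omega e^{-L/2}$. We define four maps from $\mathcal M$ to itself. The measure $\mathcal R\mu$ is the image of $\mu$ under $t\mapsto\ell(t)$. The measure $\mathcal Q\mu$ is the image of $\frac\theta2|\mathcal R\mu|$ under $t\mapsto2t$. The measures $\mathcal E\mu$ and $\mathcal K\mu$ are given by
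\[
\widehat{\mathcal E\mu}(z)=\int\!\!\int_t^{\ell(t)}e^{-z\xi}\diff\xi\diff\mu(t),\qquad\widehat{\mathcal K\mu}=z(1-B)\,\widehat{\mathcal E\mu}.
\]
The map $\mathcal Q$ has Lipschitz constant $\theta/2$. By Lemma~\ref{lem:gaps} and \eqref{eq:H}, the linear maps $\mathcal E$ and $\mathcal K$ have norms at most $\eta$ and $C\epsilon$, respectively. By construction,
\begin{equation}\label{eq:round}
\hat\mu=\widehat{\mathcal R\mu}+z\,\widehat{\mathcal E\mu}=\widehat{\mathcal R\mu}+\widehat{\mathcal K\mu}+zB\,\widehat{\mathcal E\mu}.
\end{equation}

Define $\mu_0\in\mathcal M$ by $\hat\mu_0=e^{-Lz}(h-6\eta\nW hH)$. Then $\|\mu_0\|\le(1+C\epsilon)\nW h$. If $\epsilon_0$ is small, the contraction principle provides a solution of
\[
\mu=\mu_0+\mathcal K\mu+\mathcal Q\mu,\qquad\|\mu\|\le\frac{1+C\epsilon}{1-\theta/2}\nW h\le3\nW h.
\]
Write $\mathcal R\mu=\sum_kc_k\delta_{\ell_k}$, using one index for each distinct eigenvalue, and set
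\[
\fsf_k=\sqrt{\theta|c_k|},\qquad\dsf_k=\operatorname{sgn}(c_k)\sqrt{|c_k|/\theta}.
\]
All other coefficients are zero. Then $\|\fsf\|=\theta\|\usf_d\|$ and $\mathcal P=(1+\theta)\sum_k|c_k|\le(1+\theta)\|\mu\|$.

The measure in \eqref{eq:nu} is $\nu=\mathcal Q\mu-\mathcal R\mu$. By \eqref{eq:round} and the fixed point equation,
\[
\hat\nu=-\hat\mu_0+zB\,\widehat{\mathcal E\mu}=-e^{-Lz}h+zB\Big(\frac{6\eta\nW h\,e^{-Lz}}{z+1}+\widehat{\mathcal E\mu}\Big).
\]
The expression in parentheses is nonnegative on $(0,1)$, because $|\widehat{\mathcal E\mu}(s)|\le3\eta\nW he^{-Ls}$.
\end{proof}

\begin{proposition}[prescribed optimal orders]\label{prop:prescribed}
Let $s_1,\dots,s_N\in(a,b)$, with repetitions allowed, and let $\theta\in(0,1]$. Take as nodes the points $s_i$, each listed twice. Let $x_+<R_1<b$, and let $L$ and $\epsilon$ be as in Lemma~\ref{lem:real}. There are data with $\|\fsf\|=\theta\|\usf_d\|$, involving only modes with $\ell_k\ge L$, such that
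\begin{equation}\label{eq:factor}
F(s)=\tfrac12\|\usf_d\|^2+K(s)\prod_{i=1}^N(s-s_i)^2,\qquad K\text{ analytic and positive on }(a,b).
\end{equation}
Their size satisfies
\begin{equation}\label{eq:size}
\mathcal P(\fsf,\usf_d)\le\frac{1+C\epsilon}\Theta\Big(\rho e^{La}\nW{h_a}+C(R_1)\frac{(1+\Sigma)e^L}{B(R_1)}\Big).
\end{equation}
In particular, every nonempty finite subset of $(a,b)$ is the set of optimal orders for some data.
\end{proposition}
\begin{proof}
Define a constant $\chi_0$ and a function $\chi$ by
\[
e^{Lz}\varphi(z)-\frac{\rho e^{La}}{z-a}=\rho\,\frac{e^{Lz}-e^{La}}{z-a}+e^{Lz}\psi(z)=:\chi_0+z\chi(z).
\]
This function is holomorphic for $|z|<b$ and has nonnegative Taylor coefficients. For $R_2=(R_1+b)/2$ we have $\chi_0+R_2\chi(R_2)\le e^L\varphi(R_2)$.

Let $r$ and $h_a$ be given by Lemmas~\ref{lem:interp} and \ref{lem:pole}, and set
\[
h=\rho e^{La}h_a+\chi_0+zr.
\]
Then $\nW h$ is bounded by the expression in parentheses in \eqref{eq:size}. Moreover, $e^{Ls}\varphi(s)-h(s)$ is $B(s)$ times a positive analytic function on $(a,b)$. For the data of Lemma~\ref{lem:real},
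\[
F(s)-\tfrac12\|\usf_d\|^2=e^{-Ls}\big(e^{Ls}\varphi(s)-h(s)\big)+B(s)K_0(s).
\]
Since $B(s)=\prod_i(s-s_i)^2/(s+s_i)^2$, this is \eqref{eq:factor}.
\end{proof}

\subsection{Lower bounds}

It remains to place the points so that \eqref{eq:size} is as small as possible.

\begin{theorem}[lower bound]\label{thm:lower}
Let $\delta\in(0,1/2)$, and let $P$ be sufficiently large in terms of $\delta$. For $\theta\in(0,1]$ set
\[
N=\lfloor(1-\delta)\Phi(P)\rfloor\quad\text{if }a>0,\qquad N=\lfloor(1-\delta)\sqrt\Theta\,\Phi(P)\rfloor\quad\text{if }a=0.
\]
There is an interval $I\subset(a,b)$ of positive length such that, for all $s_1,\dots,s_N\in I$, the data of Proposition~\ref{prop:prescribed} can be chosen of size at most $P$. If $a>0$, the interval is a neighborhood of $\sqrt{ab}$ that is independent of $P$ and $\theta$. If $a=0$, it is
\[
I=[x,(1+\delta)x],\qquad x=\Big(\frac{b\rho\ln P}{\Theta P}\Big)^{1/2}.
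\]
\end{theorem}
\begin{proof}
Constants may depend on $\delta$, but not on $\theta$. In both cases $\Sigma\lesssim\ln P$. We take $L=4\ln\ln P$, so that $\epsilon\to0$ and $(1+\Sigma)e^L\lesssim(\ln P)^5$.

Let $a>0$, and fix $\kappa'>\kappa$ with $(1-\delta)\ln\kappa'\le(1-\delta/2)\ln\kappa$. At $s=\sqrt{ab}$, both $(s+a)/(s-a)$ and $(b+s)/(b-s)$ equal $\kappa$. We can therefore choose $R_1<b$, and a closed neighborhood $I\subset(a,R_1)$ of $\sqrt{ab}$, such that
\[
\frac{s+a}{s-a}\le\kappa',\qquad\frac{R_1+s}{R_1-s}\le\kappa'\qquad\forall s\in I.
\]
Then $1/B(a)$ and $1/B(R_1)$ are at most $(\kappa')^{2N}\le P^{1-\delta/2}$. By \eqref{eq:size} and Lemma~\ref{lem:pole},
\[
\mathcal P\lesssim(\ln P)^5P^{1-\delta/2}=o(P).
\]

Let $a=0$. The choices of $N$ and $x$ give
\[
\rho T\le\frac{4\rho N}x\le(1-\delta)\Theta P,\qquad 2\Sigma\le4N(1+\delta)x\le(1-\delta^2)\,b\ln P.
\]
Fix $R_1\in((1-\delta^2)b,b)$. Since $x\to0$, estimate \eqref{eq:Bcircle} yields $1/B(R_1)\le P^{1-c}$ for some $c>0$ and all large $P$. By \eqref{eq:size} and Lemma~\ref{lem:pole},
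\[
\mathcal P\le(1+o(1))\frac{\rho T}\Theta+o(P)\le(1-\delta+o(1))P.\qedhere
\]
\end{proof}

Since $\Theta\to1$ as $\theta\to0$, we may combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower}, applied to distinct points. This gives our main result.

\begin{corollary}[number of optimal orders]\label{cor:main}
Let $\Omega$ be nonempty, open and bounded, and let $\varphi$ satisfy Assumption~\ref{ass:phi}. The largest number of optimal orders of \eqref{eq:F}, over all $\fsf,\usf_d\in L^2(\Omega)$ with $\mathcal P(\fsf,\usf_d)\le P$, is $(1+o(1))\Phi(P)$ as $P\to\infty$. The same is true of the largest number of local minimizers.
\end{corollary}

\begin{remark}[small regularization]\normalfont
The choice $\theta=1$ gives $\|\fsf\|=\|\usf_d\|$. It loses nothing asymptotically if $a>0$, and at most a factor $2$ if $a=0$. Replacing $\varphi$ by $\alpha\varphi$ is equivalent to dividing the data by $\sqrt\alpha$. So, for $\|\fsf\|,\|\usf_d\|\le1$ and $\alpha\downarrow0$, the largest number of optimal orders is $(1+o(1))\ln(1/\alpha)/(2\ln\kappa)$ if $a>0$. If $a=0$, it is of exact order $\sqrt{\alpha^{-1}\ln\alpha^{-1}}$.
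\end{remark}

\begin{remark}[second order conditions]\normalfont
The sufficient condition of \cite[Theorem 3.4]{AOS} guarantees only local optimality. Indeed, take \eqref{eq:factor} with $N=2$ and $s_1\ne s_2$, and add $t(\usf(s_1)-\usf(s_2))$ to $\usf_d$. For small $t>0$, a nondegenerate local minimizer persists near $s_2$. Its cost exceeds $F(s_1)$ by $t\|\usf(s_1)-\usf(s_2)\|^2+O(t^2)>0$.
\end{remark}

\begin{remark}[general convex penalties]\normalfont
Strong convexity of $\varphi$ alone does not bound the number of optimal orders. Let $\fsf$ be an eigenfunction with eigenvalue greater than one, and let $\usf_d=3\fsf$. Then $g(s)=\frac12\|\usf(s)-\usf_d\|^2$ is strongly concave on $[a,b]$. Let $\omega\ge0$ be a smooth convex barrier that vanishes on a subinterval. For $\varphi=\max_{[a,b]}g-g+\omega$, every point of that subinterval is optimal.
\end{remark}

\section{The semi-discrete scheme for large data}
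\label{sec:scheme}

The scheme of \cite[section 4.1]{AOS} approximates an optimal order $\bar s$ by a root $s_\sigma$ of
\[
j_\sigma(s)=\Big(\usf(s)-\usf_d,\frac{\usf(s+\sigma)-\usf(s-\sigma)}{2\sigma}\Big)_{L^2(\Omega)}+\varphi'(s).
\]
For $0<a<b<1$, the estimate $|s_\sigma-\bar s|=O(\sigma^2)$ is derived in \cite[Theorem 4.7]{AOS} from the small data result \cite[Corollary 3.6]{AOS}. We now determine what remains of it for large data. We consider only roots that converge to $\bar s$, so the loss below is not caused by selecting the wrong critical point.

\begin{theorem}[worst case order of convergence]\label{thm:rate}
Let $\varphi$ satisfy Assumption~\ref{ass:phi}, let $\delta\in(0,1)$, and let $P$ be sufficiently large in terms of $\delta$.
\begin{enumerate}
\item[(i)] For all data of size at most $P$ and every optimal order $\bar s$, there are roots $s_\sigma\to\bar s$ as $\sigma\downarrow0$. Any such roots satisfy $|s_\sigma-\bar s|=O(\sigma^{2/q})$ for some $q\le(2+\delta)\Phi(P)$, with a constant that depends on the data.
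\item[(ii)] There are data of size at most $P$ with a unique optimal order $\bar s$, and a number $q\ge(2-\delta)\Phi(P)$, such that any roots $s_\sigma\to\bar s$ satisfy
\[
0<\lim_{\sigma\downarrow0}\sigma^{-2/q}|s_\sigma-\bar s|<\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\bar s$ is a minimizer and $F$ is analytic, $F'(s)=c(s-\bar s)^q(1+O(|s-\bar s|))$ with $c>0$ and $q$ odd. Theorem~\ref{thm:upper} bounds $q$ as claimed in (i). The state is an analytic function of $s>0$ with values in $L^2(\Omega)$. So, uniformly near $\bar s$,
\[
j_\sigma(s)=F'(s)+\frac{\sigma^2}6E(s)+O(\sigma^4),\qquad E(s)=(\usf(s)-\usf_d,D_s^3\usf(s))_{L^2(\Omega)}.
\]
As $F'$ changes sign at $\bar s$, there are roots that converge to $\bar s$. Any such roots satisfy
\begin{equation}\label{eq:limit}
\lim_{\sigma\downarrow0}\sigma^{-2}(s_\sigma-\bar s)^q=-\frac{E(\bar s)}{6c}.
\end{equation}
This proves (i).

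For (ii), apply Theorem~\ref{thm:lower} with $\delta/4$ in place of $\delta$, with $\theta$ small, and with $s_1=\dots=s_N=\bar s\in I$. By \eqref{eq:factor}, $\bar s$ is the only optimal order, and $q=2N-1\ge(2-\delta)\Phi(P)$. In view of \eqref{eq:limit}, it remains to ensure that $E(\bar s)\ne0$.

Since $N\ge2$, we have $F'''(\bar s)=0$. From $F'''=3(D_s\usf,D_s^2\usf)_{L^2(\Omega)}+E+\varphi'''$ we obtain
\[
E(\bar s)=3\sum_k\ell_k^3e^{-2\bar s\ell_k}\fsf_k^2-\varphi'''(\bar s).
\]
The sum is nonnegative, because only modes with $\ell_k>0$ occur. If $a=0$, then $\bar s$ is small and $\varphi'''(\bar s)<0$, so $E(\bar s)>0$. If $a>0$, we choose $\bar s\in I$ with $\varphi'''(\bar s)\ne0$, which is possible since $\varphi^{(4)}>0$. The sum is $O(\|\fsf\|^2)=O(\theta P)$, and $I$ and $N$ do not depend on $\theta$. Taking $\theta$ small enough, we obtain $E(\bar s)\ne0$.
\end{proof}

\section{Examples with exact observations}
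\label{sec:exact}

The observations in Proposition~\ref{prop:prescribed} are poorly fitted by the model. We finish by showing that multiplicity also occurs when $\usf_d=\usf(s^*)$ for a true order $s^*\in(a,b)$. Let $s_0$ be the minimizer of $\varphi$.

\begin{theorem}[exact observations]\label{thm:exact}
Let $\varphi$ satisfy Assumption~\ref{ass:phi}, and let $\usf_d=\usf(s^*)$.
\begin{enumerate}
\item[(i)] If $s^*\ge s_0$ and $\lambda_1\ge1$, then $F$ has exactly one critical point for every $\fsf\in L^2(\Omega)$.
\item[(ii)] If $s^*<s_0$, then for all $N\ge2$ and $\delta>0$ there is a combination $\fsf$ of $N-1$ eigenfunctions for which there are at least $N$ optimal orders. One of them is within $\delta$ of $s_0$, and $N-1$ others are within $\delta$ of $s^*$. Moreover, $\|\usf_d\|^2\le3(\varphi(s^*)-\varphi(s_0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
With $g(v)=(1-e^{-v})^2$ we have
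\[
F(s^*+x)=\varphi(s^*+x)+\sum_k\tfrac12\dsf_k^2\,g(\ell_kx),\qquad\fsf_k=\lambda_k^{s^*}\dsf_k.
\]
The function $g$ is convex for $v\le0$ and increasing for $v\ge0$. In case (i) all $\ell_k$ are nonnegative. So $F'$ is strictly increasing on $(a,s^*]$ and positive on $(s^*,b)$, which proves (i).

We turn to (ii). Set $\gamma=-\varphi'(s^*)>0$ and $D=\varphi(s^*)-\varphi(s_0)>0$. For small $\epsilon>0$ and $y\in[-1,1]^N$, define
\[
r_i=\frac{2D}\gamma\epsilon^{2i}\quad(0\le i<N),\qquad t_i=\ell(\epsilon/r_i)\quad(1\le i<N),\qquad w_i=\frac\gamma2e^{y_i}r_{i-1}\quad(1\le i\le N).
\]
By Lemma~\ref{lem:gaps}, $t_ir_i/\epsilon\to1$ as $\epsilon\to0$. We use one mode with $\ell_k=t_i$ and $\frac12\dsf_k^2=w_i$ for each $1\le i<N$. Then $F(s^*+x)$ differs by a constant from
\[
V(x)=\varphi(s^*+x)-\varphi(s^*)+\sum_{i=1}^{N-1}w_i\,g(t_ix)+w_N.
\]
Consider the intervals $W_0=[r_0/20,b-s^*)$ and $W_i=[r_i/20,20r_i]$, $1\le i<N$. They are disjoint for small $\epsilon$. Convexity gives $r_0\le2(s_0-s^*)$, so $s_0-s^*\in W_0$.

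We claim that $V>0$ outside these intervals. This is clear for $x\le0$. For $x>0$, convexity gives $\varphi(s^*+x)-\varphi(s^*)\ge-\gamma x$. If $x\le r_{N-1}/20$, then $w_N>\gamma x$. If $20r_i\le x\le r_{i-1}/20$, then the bound $g(v)\ge\frac13\min\{1,v^2\}$, valid for $v\ge0$, gives
\[
w_i\,g(t_ix)\ge\frac\gamma{6e}\min\{r_{i-1},x^2/r_i\}\ge\frac{20}{6e}\gamma x>\gamma x.
\]
The claim is proved.

Now let $\epsilon\to0$. Uniformly in $y$ and $x\in W_0$,
\[
V(x)\to\varphi(s^*+x)-\varphi(s^*)+De^{y_1}.
\]
For $x=r_i\xi\in W_i$ with $i\ge1$, the terms containing $w_j$ with $j\notin\{i,i+1\}$ are $O(\epsilon^2x)$. Hence, uniformly in $y$ and $\xi$,
\[
\frac{V(x)}{\gamma x}\to-1+\frac12\big(e^{y_i}\xi+e^{y_{i+1}}\xi^{-1}\big).
\]
The minimum of this limit over $\xi\in[1/20,20]$ is $e^{(y_i+y_{i+1})/2}-1$. Therefore the continuous map
\[
\Psi_\epsilon(y)=\Big(\ln\Big(1+\min_{W_0}\frac VD\Big),\ \Big(2\ln\Big(1+\min_{W_i}\frac V{\gamma x}\Big)\Big)_{1\le i<N}\Big)
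\]
converges uniformly to the invertible linear map $Ay=(y_1,y_1+y_2,\dots,y_{N-1}+y_N)$.

For small $\epsilon$, the map $y\mapsto y-A^{-1}\Psi_\epsilon(y)$ sends $[-1,1]^N$ into an arbitrarily small neighborhood of $0$. By Brouwer's theorem it has a fixed point $y_\epsilon$. Then $\Psi_\epsilon(y_\epsilon)=0$ and $y_\epsilon\to0$. For this choice, $V\ge0$ everywhere and $V$ vanishes in each of the $N$ intervals. Its zeros give optimal orders. Those arising from $W_0$ tend to $s_0$, and the others tend to $s^*$. Finally, $\|\usf_d\|^2=2\sum_{i<N}w_i\to2D$.
\end{proof}

In these examples the observations stay bounded as $N$ grows, and they are as small as we wish if $s^*$ is close to $s_0$. The source must be large, by Theorem~\ref{thm:upper}. We have not determined the sharp growth of the number of optimal orders within the class of exact observations.

\begin{thebibliography}{9}

\bibitem{AOS} H. Antil, E. Ot\'arola, and A. J. Salgado, \emph{Optimization with respect to order in a fractional diffusion model: analysis, approximation and algorithmic aspects}, J. Sci. Comput., 77 (2018), pp.~204--224. Statement numbers refer to arXiv:1612.08982.

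\bibitem{BEK} P. Borwein, T. Erd\'elyi, and G. K\'os, \emph{Littlewood-type problems on $[0,1]$}, Proc. London Math. Soc. (3), 79 (1999), pp.~22--46.

\bibitem{CH} C. Christof and D. Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250.

\bibitem{Erdelyi} T. Erd\'elyi, \emph{The number of real zeros of polynomials with constrained coefficients}, arXiv:2409.09553.

\bibitem{GV} C. Geldhauser and E. Valdinoci, \emph{Optimizing the fractional power in a model with stochastic PDE constraints}, arXiv:1703.09329.

\bibitem{Newman} D. J. Newman, \emph{Derivative bounds for M\"untz polynomials}, J. Approx. Theory, 18 (1976), pp.~360--362.

\bibitem{Pighin} D. Pighin, \emph{Nonuniqueness of minimizers for semilinear optimal control problems}, J. Eur. Math. Soc., 25 (2023), pp.~2127--2162.

\bibitem{SV} J. Sprekels and E. Valdinoci, \emph{A new type of identification problems: optimizing the fractional order in a nonlocal evolution equation}, SIAM J. Control Optim., 55 (2017), pp.~70--93.

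\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, Amer. Math. Soc. Colloq. Publ. 20, 1935.

\end{thebibliography}
\end{document}
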